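# Fixed volume does not prevent collapse in interacting Gaussian mixture models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang et al. (2025) model interacting language models by Gaussian mixture models (GMMs), each refitted to a finite retrieval memory. When covariances are learned, their simulations collapse to point masses, and they propose rescaling every covariance to a fixed determinant to prevent singularities. We ask whether this works and show that it does not. In the plane, with at least two agents, two components and two stored points, the largest condition number of every agent tends to infinity almost surely. With positive probability the system *freezes*: each agent keeps one component, while the others become needles whose condition numbers and inverse weights gain one exponential per update. Every assignment of agents to silos can freeze, although all agents hear the same speakers. Any positive rate of fresh outside data makes freezing almost sure. In every dimension, the same tower of exponentials occurs almost surely for an agent with a sufficiently large memory that hears only fresh data.

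## 1 Introduction

Language models increasingly read text written by other language models, often through retrieval-augmented generation (RAG). McGuinness et al. (2024) let a population of such models exchange answers and watched it sort into *silos* of like-minded agents. Wang et al. (2025) reproduced this behavior with much simpler agents. Each is a GMM with fixed means and a RAG of $r$ points. On receiving a sample, an agent discards the stored point farthest from it and takes one step of the EM algorithm. Their theorems bound the probability of polarization from below when only the weights are learned.

Wang et al. also consider learned covariances. In their simulations the variances decay to zero, a form of model collapse (Shumailov et al., 2023). Their Remark 2 proposes a *volume constraint*: rescale each covariance to a fixed determinant after every update. The intention is to exclude singularities while leaving shape and orientation free. This matters for their program because, in their planar sketches of language models, silos appear to differ in covariance rather than in mean.

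The proposal is plausible. The constraint bounds the likelihood. Also, EM classically degenerates by fastening a component to a data point, whereas a RAG eventually discards every point. As far as we know, the constrained system has not been analyzed.

In this paper we show that it degenerates anyway, and that the degeneration can fix the silos permanently in an arbitrary pattern.

The closest earlier work concerns a fixed data set. Biernacki and Chrétien (2003) showed that degenerate solutions of unconstrained univariate EM have a domain of attraction, inside which convergence is extremely fast. Ingrassia and Rocci (2011) treated the multivariate case. The exponential feedback in our Proposition 3 is the analogue of theirs. Equal-volume mixtures appear in Celeux and Govaert (1995), and García-Escudero et al. (2020) point out that determinant constraints alone still allow degenerate shapes.

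Our results are global and almost sure, hold while the data are continually replaced, and give the exact tower rate. They also contrast with settings where real data stabilize recursive training (Bertrand et al., 2024; Turgeman and Tirer, 2026). We borrow from Wang et al. the device of resetting a RAG with a run of nearby inputs.

**Outline of paper.** Section 2 defines the agents and their Markov chain. Section 3 defines freezing and states the theorems. Sections 4 and 5 describe the mechanism and what remains open. The proofs are in Appendices A–C.

## 2 Gaussian mixture agents of fixed volume

### 2.1 Agents and their updates

Fix $d\ge2$, distinct means $\mu_1,\dots,\mu_n\in\mathbb R^d$ with $n\ge2$, and a RAG size $r\ge d$. The state of an agent consists of

- positive weights $w_1,\dots,w_n$ summing to one;
- covariances $\Sigma_1,\dots,\Sigma_n$ with a common determinant, which we scale to $1$;
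- a RAG $R$ of $r$ points such that, for each $\ell$, any $d$ of the vectors $x-\mu_\ell$, $x\in R$, are linearly independent.

Write
$$q_\ell(x)=(x-\mu_\ell)^\top\Sigma_\ell^{-1}(x-\mu_\ell),\qquad f(x)=\sum_\ell w_\ell e^{-q_\ell(x)/2}\le1 .$$
On input $y$, the point of $R$ farthest from $y$ is replaced by $y$, giving $R'$. The responsibilities are $\gamma_\ell(x)=w_\ell e^{-q_\ell(x)/2}/f(x)$, and the new parameters are
$$w_\ell'=\frac1r\sum_{x\in R'}\gamma_\ell(x),\qquad \Sigma_\ell'=\frac{S_\ell}{(\det S_\ell)^{1/d}},\qquad S_\ell=\sum_{x\in R'}\gamma_\ell(x)(x-\mu_\ell)(x-\mu_\ell)^\top .$$
All inputs will have densities, so the update is almost surely well defined.

### 2.2 The Markov chain

There are $m\ge2$ agents. Fix $\varepsilon\in[0,1]$ and an outside source $\nu$, a finite mixture of nondegenerate Gaussians. One step is as follows.

1. A listener is chosen uniformly.
2. With probability $\varepsilon$, the input $y$ is drawn from $\nu$. Otherwise it is drawn from the mixture of a uniformly chosen agent.
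3. The listener updates on $y$.

For $\varepsilon=0$ this is the chain in Section 2.3 of Wang et al., with the covariance update of their Remark 2.

**Remark 1.** Their Section 2.3 prints an argmin in the eviction step. We use farthest-point eviction, as their algorithms and proofs do. When $d=1$ the constraint simply fixes the variances, so $d=2$ is the first case of interest.

## 3 Silos and singularities

The *silo* of an agent is the index of its heaviest component. Let $w_{i\ell}^{(t)}$ and $\kappa_{i\ell}^{(t)}$ be the weight and condition number of component $\ell$ of agent $i$ at time $t$. Put $\operatorname{tow}(0)=1$ and $\operatorname{tow}(j+1)=e^{\operatorname{tow}(j)}$, and let $\log^*x=\min\{j:\operatorname{tow}(j)\ge x\}$.

### 3.1 Freezing in the plane

**Definition 1.** The system *freezes in the pattern* $(k_1,\dots,k_m)$ if, for every $i$ and every $\ell\ne k_i$,
$$\lim_{t\to\infty}\frac{\log^*\kappa_{i\ell}^{(t)}}{t}=\lim_{t\to\infty}\frac{\log^*\big(1/w_{i\ell}^{(t)}\big)}{t}=\frac1m .$$

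An agent is updated at rate $1/m$, so this is one exponential per update. In particular, agent $i$ eventually stays in silo $k_i$ forever.

**Theorem 1.** *Let $d=2$ and $m,n,r\ge2$. The following hold from every initial state.*

*i. For every $\varepsilon\in[0,1]$, each of the $n^m$ patterns freezes with positive probability.*

*ii. If $\varepsilon>0$, the system freezes almost surely.*

*iii. If $\varepsilon=0$, then almost surely either the system freezes, or the condition number of the heaviest component of every agent tends to infinity.*

*In all cases, $\max_\ell\kappa_{i\ell}^{(t)}\to\infty$ almost surely for every agent $i$.*

The proof is in Appendix B.

### 3.2 Higher dimensions

Let $\kappa^{(t)}=\max_{i,\ell}\kappa_{i\ell}^{(t)}$.

**Theorem 2.** *Let $d\ge2$ and $r>n(d-1)$. The following hold from every initial state.*

*i. If $\varepsilon=1$, then almost surely each agent $i$ has an eventually constant silo $k_i$, and $t^{-1}\log^*\kappa_{i\ell}^{(t)}\to1/m$ for all $\ell\ne k_i$.*

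*ii. If $\varepsilon>0$, there is $c>0$ such that almost surely $\max_{s\le t}\kappa^{(s)}\ge\operatorname{tow}(\lfloor c\log t\rfloor)$ for all large $t$.*

*iii. If $\varepsilon=0$, there are $C,p>0$ such that $\mathbb P\big(\max_{s\le t+C}\kappa^{(s)}\ge\operatorname{tow}(t)\big)\ge p^{t+C}$ for all $t$. Moreover, $\sup_t\kappa^{(t)}=\infty$ almost surely.*

The proof is in Appendix C.

## 4 Discussion

Informally, a planar component whose responsibility is concentrated on one stored point is a needle aimed at that point. If its variance across the needle is $1/a$, the other points receive relative responsibility about $e^{-ca}$, so the next needle is exponentially thinner.

Evicting the favored point does not help. The remaining points lie at different distances from the needle, and the nearest one takes over by a similar margin. The eviction also destroys the component's weight, so the needle is almost never sampled and other agents never hear from it.

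For $d\ge3$ the component flattens onto a hyperplane through its mean and $d-1$ stored points. One eviction need not destroy its weight, so it may go on emitting enormous samples. Our argument does not control this feedback, which is why Theorem 2 is weaker for $\varepsilon<1$.

## 5 Conclusion

Bounding the likelihood does not make the covariance dynamics stable, and neither a larger RAG nor fresh data repairs this. Bounding eigenvalue ratios as well, as in García-Escudero et al. (2020), excludes these singularities by construction.

Several questions remain. For $d=2$ and $\varepsilon=0$ we prove almost sure degeneration, but freezing only with positive probability. For $d\ge3$ and $\varepsilon<1$ we do not prove that $\kappa^{(t)}\to\infty$. Our constants give no practical estimate of the time before degeneration starts. Finally, like the theorems of Wang et al., ours omit the query step of their simulations.

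## Appendix A. Estimates for a single update

Constants $c,C>0$ may change from line to line. Unless stated otherwise, they depend only on the model parameters. The parameter $B$ always exceeds a large constant, and $X\lesssim Y$ means $X\le B^CY$. Primed parameters are those after an update.

A state is *fitted* if it is the output of an update. We then regard the $\gamma_\ell$ and $S_\ell$ that produced it as part of the state. Order the responsibilities as $\gamma_\ell^{(1)}\ge\dots\ge\gamma_\ell^{(r)}$, and call the top $d-1$ points the *anchors* of $\ell$. Set
$$\varphi_\ell=\gamma_\ell^{(d-1)}/\gamma_\ell^{(d)},\qquad v_\ell=(\det S_\ell)^{1/d},\qquad a_\ell=\|\Sigma_\ell^{-1}\| .$$
Since $\det\Sigma_\ell=1$, we have $\kappa_\ell^{1/d}\le a_\ell\le\kappa_\ell$.

**Definition 2.** Let $\Delta_\ell(x_1,\dots,x_d)=\det(x_1-\mu_\ell,\dots,x_d-\mu_\ell)$. A finite set is *$B$-generic* if, for all $\ell$ and all distinct points in it,
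$$|x-\mu_\ell|\le B,\qquad|\Delta_\ell(x_1,\dots,x_d)|\ge 1/B,$$
$$\big|\,|\Delta_\ell(x_1,\dots,x_{d-1},x)|-|\Delta_\ell(x_1,\dots,x_{d-1},\tilde x)|\,\big|\ge1/B .$$
An update is $B$-generic if $R\cup\{y\}$ is.

**Proposition 1.** *If $R$ is $B$-generic and $B'\ge B$, the update is $B'$-generic unless $|y|>B'/2$ or $y$ lies in one of $C$ slabs of width $2B^2/B'$.*

*Proof.* Use $\big||\alpha|-|\beta|\big|=\min_\pm|\alpha\pm\beta|$. Each new determinant condition then says that an affine function of $y$ has modulus at least $1/B'$. Each such function changes by at least $1/B$ between $\mu_\ell$ and some point of $R$. Its gradient therefore has norm at least $B^{-2}$. ∎

**Proposition 2.** *Consider a fitted state with a $B$-generic RAG.*

*a. For $j\le d$, the $j$th largest eigenvalue of $S_\ell$ is within a factor $B^C$ of $\gamma_\ell^{(j)}$.*

*b. For $x\in R$, we have $q_\ell(x)\le v_\ell/\gamma_\ell(x)\le rB^2/\gamma_\ell(x)$ and $f(x)\ge e^{-CB^2}$. This part needs only the size bound in Definition 2.*

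*c. If $j\le d-1$ and $x\in R$ is not among the top $j$ points of $\ell$, then $q_\ell(x)\gtrsim v_\ell/\gamma_\ell^{(j+1)}$.*

*d. If $r>n(d-1)$, the heaviest component has $\kappa\lesssim1$.*

*Proof.* (a) Any $d$ of the vectors $x-\mu_\ell$ form a matrix with least singular value $\gtrsim1$. Deleting the top $j-1$ terms of $S_\ell$ leaves a matrix of norm $\lesssim\gamma_\ell^{(j)}$. Keeping only the top $j$ terms leaves one whose $j$th eigenvalue is $\gtrsim\gamma_\ell^{(j)}$. Apply Weyl's inequalities.

(b) Use $S_\ell\succeq\gamma_\ell(x)(x-\mu_\ell)(x-\mu_\ell)^\top$ and $v_\ell\le\operatorname{tr}S_\ell$. To bound $f(x)$, choose $\ell$ with $\gamma_\ell(x)\ge1/n$, so that $w_\ell\ge1/(nr)$.

(c) There is a unit vector $u$, orthogonal to the top $j$ centered points, with $|\langle u,x-\mu_\ell\rangle|\gtrsim1$. It satisfies $u^\top S_\ell u\lesssim\gamma_\ell^{(j+1)}$. Cauchy–Schwarz gives $\langle u,x-\mu_\ell\rangle^2\le(u^\top S_\ell u)\,q_\ell(x)/v_\ell$.

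(d) Its responsibilities sum to at least $r/n\ge d-1+1/n$. Hence $\gamma^{(d)}\ge1/(nr)$, and (a) applies. ∎

**Proposition 3.** *There is $C_0$ with the following property. Suppose that a fitted state undergoes a $B$-generic update, that $f\ge e^{-H}$ on $R'$ with $H\ge1$, and that $\varphi_\ell\ge(BH)^{C_0}$. Then $\kappa_\ell\ge\varphi_\ell^{1/2}$ and*
$$\varphi_\ell'\ge\exp\big(\varphi_\ell^{1/(2d)}\big),\qquad\kappa_\ell'\le\exp(\kappa_\ell^2),\qquad e^{-\kappa_\ell^2}w_\ell\le w_\ell'\le e^Hw_\ell .$$
*If $d=2$, the anchor is unchanged unless it is evicted, in which case $w_\ell'\le\exp(-\varphi_\ell^{1/4})$.*

*Proof.* Drop the index $\ell$. By Proposition 2(a), $\kappa\gtrsim\varphi$, so $a\gtrsim\varphi^{1/d}$.

Let $u$ be a unit normal to the hyperplane through $\mu$ and the anchors. We have $u^\top Su\lesssim\gamma^{(d)}$, while the top $d-1$ eigenvalues of $S$ are $\gtrsim\gamma^{(d-1)}$. Thus $u$ is within $B^C\varphi^{-1/2}$ of a bottom unit eigenvector, and on $R\cup\{y\}$
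$$q(x)=a\big(\langle u,x-\mu\rangle^2+O(B^C\varphi^{-1/2})\big).$$

The numbers $\langle u,x-\mu\rangle^2$ vanish at the anchors. At the other points they are separated from zero and from each other by at least $B^{-2d}$. The set $R'$ contains at most $d-1$ anchors. Hence the $(d-1)$st and $d$th smallest values of $q$ on $R'$ differ by $\gtrsim a$.

The new responsibilities satisfy $0\le\log\gamma(x)-\log w+q(x)/2\le H$. Therefore
$$\log\varphi'\ge aB^{-C}-H,\qquad \log\kappa'\le\kappa B^2+H+C\log B,\qquad e^{-\kappa B^2}w\le w'\le e^Hw.$$
These give the stated bounds when $C_0$ is large.

For $d=2$, a retained anchor minimizes $q$ by the same margin. If it is evicted, then $q\gtrsim a$ on all of $R'$, so $w'\le\exp(H-aB^{-C})$. ∎

For large $L$, Proposition 3 gives
$$\varphi_\ell\ge\operatorname{tow}(L)^{4d}\ \Longrightarrow\ \varphi_\ell'\ge\operatorname{tow}(L+1)^{4d},\qquad\text{and}\qquad 3\kappa_\ell'^{\,2}\le\exp(3\kappa_\ell^2).\tag{1}$$
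So if it applies to every update, then after $N$ updates $\log^*\kappa_\ell=N+O(1)$.

To *flush* a RAG is to evict all of its current points.

**Proposition 4.** *If no point of $R$ is within $3\delta$ of $z$, then $r$ consecutive inputs within $\delta$ of $z$ flush $R$. There is $p_0>0$ such that, from every state of the chain, a given agent's RAG is flushed in the next $r$ steps with probability at least $p_0$.*

*Proof.* Each input is within $2\delta$ of the new points and more than $2\delta$ from the old ones. This proves the first claim.

With probability bounded below, the agent hears the same Gaussian $\mathcal N(\mu,\Sigma)$ $r$ times in a row, namely the heaviest component of $\nu$ or of another agent. Let $\delta^2$ be the top eigenvalue of $\Sigma$, with unit eigenvector $e$. One of the points $z=\mu+7j\delta e$, $0\le j\le r$, has no RAG point within $3\delta$. A sample falls within $\delta$ of it with probability at least $\mathbb P(|\mathcal N(0,I)-7je|\le1)\ge c$. ∎

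**Definition 3.** A set $\mathcal T$ of agent states is *reachable* from a set $\mathcal S$ if there are $N$, a bounded set $U$ and $c>0$ with the following property. From each state in $\mathcal S$, the input sequences in $U^N$ that make the agent visit $\mathcal T$ have Lebesgue measure at least $c$.

Reachability is transitive by Fubini's theorem. To prove it, it suffices to give, at each of boundedly many steps, a set of admissible inputs in $U$ whose measure is bounded below.

## Appendix B. Proof of Theorem 1

Here $d=2$. We first steer the agents into a suitable state and then show that they stay there.

**Definition 4.** A fitted state is *$(B,L)$-locked on $k$* if its RAG is $B$-generic and, for all $\ell\ne k$, we have $\varphi_\ell\ge\operatorname{tow}(L)^8$ and $w_\ell\le1/\operatorname{tow}(L)$.

### B.1 Locking an agent

**Lemma 1.**

*a. There is $B$ such that, for every $L$, the $(B,L)$-locked states are reachable from the set of all states.*

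*b. Given a state and an index $k$, there is $B$ such that, for every $L$, the states $(B,L)$-locked on $k$ are reachable from that state.*

*Proof.* Let $\eta>0$ be small, chosen last, and put $A=\eta^{-1/2}$. The number of inputs below is bounded. No constant depends on $\eta$, and in part (a) none depends on the starting state.

**Step 1: making a cluster.** Fix $r+1$ points lying on no line through two means. One of them, $z$, has no RAG point within $3\eta$. Flush the RAG with inputs within $\eta$ of $z$, and regard this cluster as a single *site* located at $z$.

Each later input is a site of its own. It is taken from a ball in a bounded region, with radius independent of $\eta$. As in Proposition 1, we discard at most a quarter of the ball to keep the set of sites $C$-generic and at distance at least $c$ from every line through two means.

Sum the responsibilities of $\ell$ over each site. Let $\Lambda_\ell$ be the line through $\mu_\ell$ and the site with the largest sum. Let $\rho_\ell$ be the ratio of the second largest sum to the largest, with $\rho_\ell=0$ if there is only one site.

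In the plane $\kappa_\ell=a_\ell^2$, and $\Sigma_\ell^{-1}$ is the adjugate of $(a_\ell+a_\ell^{-1})S_\ell/\operatorname{tr}S_\ell$. Arguing as in Proposition 2(a), we get, for $x$ in bounded sets,
$$\frac{c}{\eta+\sqrt{\rho_\ell}}\le a_\ell\le\frac{C}{\sqrt{\rho_\ell}},\qquad q_\ell(x)=a_\ell\big(\operatorname{dist}(x,\Lambda_\ell)^2+O(\eta+a_\ell^{-2})\big).\tag{2}$$
Once the cluster has been evicted, (2) holds with $\eta$ replaced by $0$.

Put $\psi_\ell=\log w_\ell-q_\ell/2$. The *winner* of an input $y$ is the index $k$ maximizing $\psi_k(y)$, and the other components are *losers*. The winner has $\gamma_k(y)\ge1/n$, so $w_k'\ge1/(nr)$. By Proposition 2(b), the new responsibilities at old points $x$ and at $y$ satisfy
$$\log\gamma_\ell(x)=\psi_\ell(x)+O(1),\qquad\log\gamma_\ell(y)=\psi_\ell(y)-\psi_k(y)+O(1).\tag{3}$$

**Step 2: evicting the cluster.** Call a state *thin* if $a_\ell\ge A$ for all $\ell$, with at most one exception $e$, which must have $w_e\ge1/(nr)$. By (2), Step 1 ends in a thin state.

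We claim that from a thin state, for at least half of the input ball, every loser $\ell$ satisfies
$$a_\ell\ge\sqrt A,\qquad\rho_\ell'\le\exp\big(-c\max(a_\ell,a_k)\big).\tag{4}$$
By (2), the losers then have $a_\ell'\ge A$, so the new state is thin.

If $a_e<\sqrt A$, then $\psi_e(y)\ge-C\sqrt A$, while $\psi_\ell(y)\le-cA$ for $\ell\ne e$. In that case $e$ wins. This proves the first inequality in (4).

For the second, suppose first that $a_\ell\le c_1a_k$, where $c_1$ is a small constant. For every old point $x$, (2) and (3) give
$$\log\gamma_\ell(y)-\log\gamma_\ell(x)\ge-\psi_k(y)-Ca_\ell\ge ca_k,$$
as required.

Now suppose $a_\ell>c_1a_k$. The distances of the old sites from $\Lambda_\ell$ are $c$-separated. So one surviving old site outweighs the other old sites by a factor $e^{ca_\ell}$, and it remains to compare that site with $y$.

By (3), their log-ratio is $P(y)+O(1)$, where $P=\psi_\ell-\psi_k-b$ and the number $b$ depends only on the state and the evicted point. The polynomial $P$ has degree at most two, and
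$$P(\mu_\ell)-P(\mu_k)=\tfrac12\big(q_k(\mu_\ell)+q_\ell(\mu_k)\big)\ge ca_\ell .$$
For such a polynomial on a disc $V$, the Remez inequality (Brudnyi and Ganzburg, 1973) gives
$$\big|\{y\in V:|P(y)|\le\theta\sup_V|P|\}\big|\le8\sqrt\theta\,|V|.$$
Take $V$ to contain the means and the inputs, and take $\theta$ small. For each of the finitely many choices of $\ell$, $k$ and evicted point, discard this sublevel set. This removes at most another quarter of the ball and leaves $|P(y)|\ge ca_\ell$. The claim follows.

Send $r$ such inputs from a small ball $U$ centered at distance $1$ from $z$. They flush the cluster. From now on each site is a single point, and by (2) and (4) every loser satisfies
$$\log a_\ell'\ge c\max(a_\ell,a_k).\tag{5}$$

**Step 3: making one component well conditioned.** We seek a state and an index $k$ with
$$a_k\le C,\qquad w_k\ge c,\qquad a_\ell\ge A\quad(\ell\ne k).\tag{6}$$
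All inputs in this step are chosen so that (4) holds.

Say that the latest winner $e$ *leads* if $a_\ell\ge a_e^2$ for all $\ell\ne e$. Since also $a_\ell\ge A$, a leader wins the next input. Choose that input so near the newest point $x$ that $x$ is not evicted. Proposition 2(b) gives $q_e(x)\le C$. Thus $e$ receives responsibility at least $c$ at two points, and (6) holds.

It remains to produce a leader. If the latest winner does not lead, then $a_\ell\ge\sqrt A$ for all $\ell$. Call a component *seasoned* if it has won an input during Step 3. A seasoned component satisfies
$$\log(1/w_\ell)\le C+\sqrt{a_\ell}.\tag{7}$$
Indeed, (7) holds after a win. A loss increases $\log(1/w_\ell)$ by at most $Ca_\ell$, so it preserves (7) by (5).

If no component is seasoned, send any admissible input. Otherwise let $k_0$ be the seasoned component with the least $a$, let $x$ be its anchor, and send $y$ within $\delta$ of $x$. For a small constant $\delta$, the point $x$ is not evicted. By (2) and (7),
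$$\psi_{k_0}(y)\ge-C-\sqrt{a_{k_0}}-\delta^2a_{k_0}.$$
Any seasoned component with a different anchor has $\psi(y)\le-ca_{k_0}$, with $c$ independent of $\delta$, and therefore loses.

So the winner $k$ is either unseasoned, which can happen at most $n$ times, or seasoned with anchor $x$. In the second case $q_k(x)\le C$ by (2). Hence $\gamma_k(x)\ge\exp(-C-\sqrt{a_k})$ and $\gamma_k(y)\ge1/n$, which gives $\log a_k'\le C+\sqrt{a_k}$. By (5), $k$ now leads.

**Step 4: removing the other weights.** Starting from (6), flush the RAG once more. Since $\gamma_k\ge w_ke^{-q_k/2}$, the bounds $a_k\le C$ and $w_k\ge c$ persist through these $r$ updates, and $f\ge c$ at all sites.

Each $\ell\ne k$ starts with $\varphi_\ell\ge cA^2$, so Proposition 3 applies throughout with $H=C$. The anchor of $\ell$ is evicted at some step. At the end, $\varphi_\ell\ge cA^2$ and $w_\ell\le Ce^{-c\sqrt A}$, and the RAG is $C$-generic. Taking $\eta$ small proves (a).

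**Step 5: prescribing the survivor.** For (b), constants may depend on the initial state. Choose $z$ also off the lines joining $\mu_k$ to the initial RAG points. Choose the first two cluster inputs so that $|\Delta_k(y_1,y_2)|\ge c\eta$.

We claim that after each cluster input, $a_k\le C/\eta$ and $\gamma_k\ge c$ on the cluster points. After the first input, all responsibilities of $k$ are at least $c$ and $a_k\le C$.

If the claim holds at one step, then $w_k\ge c$, and $q_k(y_1)\le C$ by Proposition 2(b). Every $y$ within $\eta$ of $z$ then satisfies
$$\sqrt{q_k(y)}\le\sqrt{q_k(y_1)}+2\eta\sqrt{a_k}\le C.$$
So the next responsibilities of $k$ on the cluster are at least $c$. This gives $\det S_k\ge c\eta^2$ and $a_k'\le C/\eta$, proving the claim.

In Step 2, center $U$ on $\Lambda_k$ and give it radius $\delta$. Its first input has $\psi_k(y)\ge-C-C\delta^2/\eta$, while $\psi_\ell(y)\le-c/\eta$ for $\ell\ne k$. These constants do not depend on $\delta$, so $k$ wins when $\delta$ is small.

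Now $k$ has responsibility at least $c$ at two sites, so $a_k'\le C$. As in Step 4, this bound persists during the flush, so $k$ keeps winning. The flush ends in (6), and Step 4 completes the proof. ∎

### B.2 Staying locked

**Lemma 2.** *For every large $B$ there is $L$ such that, if each agent $i$ is $(B,L)$-locked on $k_i$, the system freezes in the pattern $(k_1,\dots,k_m)$ with probability at least $1/2$.*

*Proof.* Let $B_0=B$ and $B_{t+1}=B_t^{C_1}$, with $C_1$ a large constant. Let $I_t$ be the event that at time $t$ all RAGs are $B_t$-generic and
$$w_{i\ell}\le1/B_t,\qquad\varphi_{i\ell}\ge B_{t+1}^{4C_0}\qquad(\ell\ne k_i).$$

On $I_t$ we have $\gamma_{i\ell}\le rw_{i\ell}$, so all responsibilities of $k_i$ are at least $1/2$. By Proposition 2(a), its covariance has eigenvalues in $[B_t^{-C},B_t^C]$. Except with probability $n/B_t$, the next input comes from such a component or from $\nu$.

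By Proposition 1, the next update therefore fails to be $B_{t+1}$-generic with probability at most $C/B_t$. For large $B$ these probabilities sum to at most $1/4$. If the update is generic, Proposition 3 applies to each $\ell\ne k_i$ with $H=B_{t+1}^3$.

Let $t^-=\lceil t-\sqrt t\,\rceil$ for $t\ge t_0$, and $t^-=0$ for $t<t_0$. By Proposition 4, we can fix $t_0$ so that, with probability at least $3/4$, every RAG is flushed between $t^-$ and $t$ for all $t\ge t_0$.

Exclude both kinds of failure, which leaves probability at least $1/2$. Let $N_i(t)$ count the updates of agent $i$ up to time $t$. The flushes imply $N_i(t^-)\ge c\sqrt t-C$.

Suppose $I_s$ holds for all $s<t$. By (1) and Proposition 3,
$$\varphi_{i\ell}^{(t)}\ge\operatorname{tow}\big(L+N_i(t)\big)^8,\qquad w_{i\ell}^{(t)}\le\frac{\exp(tB_t^3)}{\operatorname{tow}\big(L+N_i(t^-)\big)}.\tag{8}$$
For $t<t_0$, the weight bound comes from the initial weight. For $t\ge t_0$, it comes from the eviction of the anchor held at time $t^-$. In both cases each later update multiplies the weight by at most $\exp(B_t^3)$.

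Since $B_t$ is only doubly exponential in $t$, one large $L$ makes (8) imply $I_t$ for every $t$. By induction, all the $I_t$ hold.

Thus Proposition 3 applies at every update, and $\log^*\kappa_{i\ell}^{(t)}=N_i(t)+O(1)$. The weights satisfy (8) and
$$\log(1/w_{i\ell}^{(t)})\le\log(1/w_{i\ell}^{(0)})+t\max_{s\le t}\big(\kappa_{i\ell}^{(s)}\big)^2 .$$
Both $N_i(t)/t$ and $N_i(t^-)/t$ tend to $1/m$ almost surely, so the system freezes. ∎

### B.3 Freezing

Call an agent *$K$-regular* if its heaviest component has $\kappa\le K$. On each bounded set, its density then has a positive lower bound depending only on $K$. A $(B,L)$-locked agent is $B^C$-regular when $L$ is large.

*Proof of Theorem 1.* (i) Choose $B$ large enough for Lemma 2 and for all $m$ applications of Lemma 1(b). Choose $L$ by Lemma 2. Let each agent in turn listen to $\nu$ or to another agent until it is locked on $k_i$. All densities are positive, so this has positive probability. Apply Lemma 2.

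(ii) Let the agents listen to $\nu$ in turn. By Lemmas 1(a) and 2, the probability of freezing is bounded below uniformly in the initial state. Freezing is invariant under time shifts, so its conditional probability given the first $t$ steps has the same lower bound. By Lévy's zero–one law, this conditional probability converges to the indicator of freezing. The indicator is therefore almost surely $1$.

(iii) Suppose agent $j$ is $K$-regular. Lock the other agents by having them listen to $j$, and then lock $j$ by having it listen to one of them. This shows that the probability of freezing is at least some $p(K)>0$.

By Lévy's law, almost surely on the event of not freezing, a $K$-regular agent exists at only finitely many times. This holds for every integer $K$, which proves (iii). The last assertion of the theorem follows from (ii) and (iii). ∎

## Appendix C. Proof of Theorem 2

Assume $r>n(d-1)$. By Proposition 2(d), we may always take $H=B^C$ in Proposition 3.

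Call $\ell$ *$B$-flat* if $\varphi_\ell\ge B^{C_2}$. Choose $C_2$ so large that, when the RAG is $B$-generic, a $B$-flat component is not the heaviest and Proposition 3 applies to it in every $B^4$-generic update. After such an update it is $B^4$-flat.

Let $\mathcal S(F,B)$ be the set of fitted states with a $B$-generic RAG in which every $\ell\in F$ is $B$-flat. Let $\mathcal S(F,B,\Phi)$ be the subset in which also $\varphi_\ell\ge\Phi$ for all $\ell\in F$.

### C.1 Increasing flatness

**Lemma 3.** *There is $B_*$ such that $\mathcal S(\emptyset,B_*)$ is reachable from the set of all states, and $\mathcal S(F,B_*,\Phi)$ is reachable from $\mathcal S(F,B)$ for all $F$, $\Phi$ and $B\ge B_*$.*

*Proof.* Fix $r+1$ unit balls with centers at least $7$ apart. Inside each, fix $r$ small balls, so that any selection of one point from each small ball is $B_*$-generic.

By Proposition 4, any RAG can be flushed by one of these groups. By Proposition 1, we can do this while raising the genericity constant only to its fourth power at each step. Flat components therefore stay flat.

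Then flush back and forth between two groups. These updates are $B_*$-generic, and by (1) each adds one exponential to $\varphi_\ell$ for every $\ell\in F$. ∎

### C.2 Flattening all but one component

**Lemma 4.** *For every $\Phi$, the set $\bigcup_{|F|=n-1}\mathcal S(F,B_*,\Phi)$ is reachable from the set of all states.*

*Proof.* Let $|F|\le n-2$. By Lemma 3 and induction, it suffices to go from $\mathcal S(F,B_*,\Phi_0)$ to some $\mathcal S(F\cup\{\ell\},B)$, with $\ell\notin F$ and $B$ in a fixed finite set.

We will use boundedly many updates, with bounded genericity constants. Choosing $\Phi_0$ last therefore keeps the components of $F$ flat. Let $K$ be a large constant, determined in Case 1.

**Case 1: some $\ell\notin F$ has $\kappa_\ell\ge K$.** Drop the index $\ell$. For $0\le s\le j$ and $1\le j\le d-1$, let $\mathcal T(s,j,B,G)$ consist of the fitted states with a $B$-generic RAG such that

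- $\gamma^{(j)}\ge G\gamma^{(j+1)}$; and
- $s$ of the top $j$ points are *protected*: each is at most half as far from $\mu$ as every unprotected point.

We show, by downward induction on $s+j$, that for each $B$ there is $G$ such that flatness of $\ell$ is reachable from $\mathcal T(s,j,B,G)$. For $j=d-1$, take $G=B^{C_2}$.

Let $j<d-1$. Constants may now depend on $B$ but not on $G$. If the ratio at some rank $j'\in(j,d-1]$ exceeds the threshold already found for $(s,j')$, we are done.

Otherwise $\gamma^{(j+1)}\le C\gamma^{(d)}$. Proposition 2(a)–(c) then gives $q\le Ca/G$ on the top $j$ points and $q\ge c_2a$ on the rest, for some $c_2>0$.

Send $y$ within $\delta$ of $\mu$, avoiding the slabs of Proposition 1. For a small constant $\delta$, the input evicts an unprotected point, can itself be declared protected, and has $q(y)\le\delta^2a\le c_2a/2$.

For large $G$, the input and the surviving top $j$ points then outweigh all other points by a factor at least $G'=\exp(c_2a/4-C)$. The new state lies in $\mathcal T(s+1,j',B',G')$ with $j'\in\{j,j+1\}$ and with $B'$ independent of $G$. Since $a\ge cG^{1/d}$, taking $G$ large completes the induction.

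For large $K$, Proposition 2(a) places the starting state in some $\mathcal T(0,j,B_*,G)$ with $G$ above the required threshold.

**Case 2: $\kappa_\ell<K$ for all $\ell\notin F$.** Let $k\notin F$ be the heaviest component, and choose $\ell\notin F\cup\{k\}$. Take a hyperplane $\Pi$ through $\mu_\ell$ that contains no other mean and no RAG point.

Choose a first batch of $r$ points in $\Pi$, close together and far from the RAG. Choose a second batch of $r-d+1$ points off $\Pi$, close together and far from the first. The first batch flushes the RAG, and the second leaves exactly $d-1$ points of the first.

For almost every such choice:

- any $d$ points from the RAG and the batches are linearly independent when centered at $\mu_k$;
- the same holds at $\mu_\ell$, unless all $d$ points lie in $\Pi$;
- the second batch, together with any $d-1$ points of the first, is $B$-generic for some $B$.

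For the last condition, note that an invertible linear map fixing any one mean can carry $d-1$ points in general position into $\Pi$. Hence none of the polynomials in Definition 2 vanishes identically. The $B_*$-generic RAGs form a compact set, so finitely many choices suffice and all margins are uniform.

Send inputs within $\eta$ of the chosen points, avoiding slabs. The intermediate genericity constants may depend on $\eta$, but the constants below do not.

Since $\gamma_k\ge w_ke^{-q_k/2}$, we have $\kappa_k\le C$, $w_k\ge c$ and $f\ge c$ at all these points throughout. Hence $\gamma_\ell(x)$ is within a constant factor of $w_\ell e^{-q_\ell(x)/2}$. It follows inductively that $\kappa_\ell\le C$ while an original point remains.

After the first batch, the following property therefore holds as $\eta\to0$: every stored first-batch point has responsibility at least $c\gamma_\ell^{(1)}$, and every stored second-batch point has responsibility $o(\gamma_\ell^{(1)})$.

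Whenever this property holds, $S_\ell/\gamma_\ell^{(1)}$ has $d-1$ eigenvalues of order one, and its quadratic form is $o(1)$ on the unit normal to $\Pi$. Consequently $a_\ell\to\infty$, and $q_\ell\ge ca_\ell$ on the second batch. By Proposition 2(b), $q_\ell=o(1)$ on the stored first-batch points. So the next update preserves the property.

At the end, $\varphi_\ell\to\infty$ as $\eta\to0$, while the RAG is $2B$-generic. Thus $\ell$ is $2B$-flat for small $\eta$. ∎

### C.3 Completing the proof

*Proof of Theorem 2.* (i) Start an agent in $\mathcal S(F,B)$ with $|F|=n-1$ and $B$ large. Its inputs come from $\nu$. By Proposition 1, with probability at least $1/2$ its $j$th update is $B^{4^j}$-generic for every $j$.

On this event Proposition 3 applies forever to each $\ell\in F$. This gives the stated rate by (1), and the remaining component is always the heaviest. By Lemma 4, the probability of this outcome is bounded below from every state. Lévy's law makes it $1$.

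(ii) Lemma 4 and the proof of Lemma 3 show that, from every state, some condition number reaches $\operatorname{tow}(j)$ within $j+C$ steps with probability at least $p^{j+C}$.

Take $j=\lfloor c\log t\rfloor$ with $c$ small. For large $t$, there are $\lfloor t/(j+C)\rfloor$ disjoint attempts before time $t$, each succeeding with conditional probability at least $t^{-1/2}$. The probabilities that all attempts fail are summable in $t$, so the Borel–Cantelli lemma applies.

(iii) The bound $p^{j+C}$ also holds with a $K$-regular agent as the speaker, with $p=p(K)$. In the initial state every agent is $K$-regular for some $K$, which gives the first claim.

If $\kappa^{(t)}\le K$ for all $t$, there are infinitely many attempts, each with conditional probability bounded below, to reach a fixed $\operatorname{tow}(j)>K$. This event therefore has probability zero for every integer $K$. ∎
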